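# Characterizing the Bias-Variance Curves of Networks with Random Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

As a neural network is widened, its bias is typically seen to decrease while its variance traces a single bell. We ask which curves are *possible* when the hidden neurons are independent draws from an arbitrary law and the readout is fitted by least squares on abundant data. At every width, the average network performs ridge regression with an effective kernel, and the kernel per neuron can only increase with width. This is the only constraint: in the proportional limit, every increasing path of kernels is realized by a two-layer linear network. The characterization gives sharp limits on departures from the familiar shapes. For a target of unit norm, widening can raise the squared bias by at most $(\sqrt5-2)/4$, and the largest possible number of variance peaks of prominence $\delta$ is asymptotic to $\log(1/\delta)/(2\pi\delta)$. The area under the variance curve, on a logarithmic width axis, is at most one. None of these constants can be improved.

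## 1. Introduction

The bias-variance decomposition separates the error of the average predictor from the fluctuations around it. In the classical picture, enlarging a model lowers the first term and raises the second (Geman et al., 1992).

Neural networks behave differently. Neal et al. (2018) observed that their variance can fall with width. Yang et al. (2020) found a consistent pattern across architectures and datasets: *monotone bias and unimodal variance*. They derived the same pattern for a two-layer linear network with a Gaussian first layer and a small ridge penalty, when samples far outnumber dimensions. Finer asymptotic decompositions followed for Gaussian or orthogonal weights (Adlam & Pennington, 2020; d'Ascoli et al., 2020; Lin & Dobriban, 2021).

Each of these analyses fixes a weight distribution and computes its curves. This leaves open how much of the pattern follows from widening itself, that is, from adding independent neurons of the same kind. We therefore keep the large-sample regime of Yang et al., drop every assumption on the activation, inputs, target and weights, and ask: **which bias and variance curves can occur?**

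Our main result answers this question. The average residual at width $p$ has the form $(I+pK_p)^{-1}f$, where $f$ is the target and $K_1\preceq K_2\preceq\cdots$ (Theorem 1). Conversely, every increasing path of matrices occurs in the proportional limit (Theorem 2).

Earlier work showed, approximately and for Gaussian or sub-Gaussian randomness, that averaging random models acts like a ridge penalty (Jacot et al., 2020; LeJeune et al., 2020; Dereziński & Rebrova, 2022). There the effective kernel is a scalar multiple of a fixed covariance. Theorem 1 is exact and distribution-free, and Theorem 2 shows that the eigenvectors of the kernel can rotate as the width grows. Chen et al. (2021) design finite-sample *risk* curves by giving successive features different distributions. Our neurons are identically distributed and our ridgeless risk is always monotone. What varies is how the risk divides into bias and variance.

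**Further Implications.** Both parts of the familiar pattern can fail, and we determine by how much. We find the largest possible increase of the bias (Theorem 3) and the largest possible number of peaks of either curve (Theorem 4). We also find the largest area under the variance curve. The closest result to this last one is due to Eaton et al. (2026), who bound the variance at width $p$ by twice the drop in risk from width $p$ to $2p$. Their inequality already implies that the area is bounded. We extend it to every pair of widths, which gives the sharp constant.

**Techniques.** Theorem 1 averages subnetworks and applies the variance bound of Hoeffding (1948), in the manner of proofs that Fisher information is monotone (Artstein et al., 2004; Madiman & Barron, 2007). Theorem 2 uses neurons that remain useless until other neurons unlock them. Its form resembles the characterization of coherent-system lifetimes by Birnbaum et al. (1966). Theorems 3 and 4 use Naimark's dilation. The logarithm in Theorem 4 comes from triangular truncation of matrices (Kwapień & Pełczyński, 1970; Mathias, 1993).

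## 2. Preliminaries

### 2.1 Model Assumptions

Let $H$ be the real Hilbert space $L^2$ of the input distribution, assumed separable. A *model* consists of a target $f\in H$ with $\|f\|=1$, i.i.d. random neurons $\phi_1,\phi_2,\ldots\in H$, and a ridge parameter $\lambda\ge0$. No moment conditions are imposed. A neuron may be a ReLU unit, a deep random branch, or an independently trained network.

The network of width $p$ is $f_p=\sum_{i\le p}\beta_i\phi_i$, where $\beta$ minimizes

$$\Big\|f-\sum_{i\le p}\beta_i\phi_i\Big\|^2+\lambda\|\beta\|^2. \tag{1}$$

The model is *ridgeless* if $\lambda=0$. It is a *linear network on* $\mathbb R^d$ if the input is $x\sim\mathcal N(0,I_d)$, the target is $\theta^\top x$, and $\phi_i(x)=w_i^\top x$ for i.i.d. rows $w_i$. We then identify linear functions with vectors in $\mathbb R^d$. Rows $w_i\sim\mathcal N(0,I_d/d)$ give the large-sample model of Yang et al. (2020, §5), with $\lambda$ equal to their $\lambda_0$.

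### 2.2 Bias and Variance

The residual is $f-f_p=S_pf$. For $\lambda>0$,

$$S_p=\lambda\Big(\lambda I+\sum_{i\le p}\phi_i\otimes\phi_i\Big)^{-1}.$$

For $\lambda=0$, $S_p$ is the orthogonal projection onto $\{\phi_1,\ldots,\phi_p\}^\perp$. In both cases $I=S_0\succeq S_1\succeq\cdots\succeq0$.

Write $Q_p=\mathbb E S_p$. The squared bias, which we call the bias, and the variance are

$$B_p=\|Q_pf\|^2,\qquad V_p=\mathbb E\|(S_p-Q_p)f\|^2 .$$

The expected minimum of (1) is $L_p=\langle f,Q_pf\rangle$. In a ridgeless model $S_p^2=S_p$, so $L_p$ is the risk and

$$V_p=L_p-B_p=\langle f,(Q_p-Q_p^2)f\rangle. \tag{2}$$

**Finite samples.** Suppose a ridgeless linear network is fitted on $n\ge p+2$ samples with independent centered label noise of variance $\sigma^2$. Given rows of rank $r$, Gaussian least squares is unbiased for $f_p$, with variance $(\|S_pf\|^2+\sigma^2)r/(n-r-1)$. The random-design bias therefore equals $B_p$, and the variance exceeds $V_p$ by at most $(1+\sigma^2)p/(n-p-1)$.

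## 3. Characterizing the Bias and Variance Curves

In this section we state a constraint obeyed by every model and show that there are no others in the proportional limit. The proofs are in Appendix A.

### 3.1 The Kernel per Neuron Increases

**Theorem 1.** *In every model, for $1\le p\le q$ and $\rho=p/q$,*

$$Q_q\preceq \rho\,Q_p\big(I-(1-\rho)Q_p\big)^{-1}. \tag{3}$$

*If the operators $Q_p$ are invertible, as they are whenever $\lambda>0$, then*

$$Q_p=(I+pK_p)^{-1}\quad\text{with}\quad 0\preceq K_1\preceq K_2\preceq\cdots .$$

Thus $\mathbb Ef_p=K_p(K_p+I/p)^{-1}f$ is kernel ridge regression, and the kernel is larger in wider networks.

### 3.2 Every Increasing Path Occurs

A pair of functions $(b,v)$ on $(0,\infty)$ is *attainable* if, for each finite set $\Gamma\subset(0,\infty)$, some sequence of ridgeless models indexed by $d$ satisfies

$$\lim_{d\to\infty}\big(B_{\lfloor\gamma d\rfloor},V_{\lfloor\gamma d\rfloor}\big)=(b(\gamma),v(\gamma))\qquad\text{for all }\gamma\in\Gamma .$$

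A *kernel path* is a function $K$ from $(0,\infty)$ to the positive semidefinite $D\times D$ matrices that is nondecreasing in the order $\preceq$. The finite dimension $D$ is arbitrary. Together with a unit vector $\theta\in\mathbb R^D$, a path defines

$$T(\gamma)=(I+\gamma K(\gamma))^{-1},\qquad b(\gamma)=\|T(\gamma)\theta\|^2,\qquad v(\gamma)=\langle\theta,T(\gamma)\theta\rangle-b(\gamma). \tag{4}$$

**Theorem 2.** *A pair $(b,v)$ is attainable if and only if, on every finite set, it is a limit of pairs of the form (4). In that case the $d$-th model can be chosen to be a linear network on $\mathbb R^d$.*

Nonlinear activations and general inputs therefore add no new curves. Changing the law of the first-layer rows in the linear network already produces all of them.

The curves of Yang et al. at vanishing ridge come from the scalar path $K(\gamma)=1/(1-\gamma)$ for $\gamma<1$ and $K(\gamma)=\infty$ afterwards, understood as a limit of truncations. It gives $b=(1-\gamma)^2$ and $v=\gamma(1-\gamma)$ for $\gamma<1$.

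### 3.3 The Size and Shape of the Bell

The proof of Theorem 1 also bounds the area under the variance curve. Here the ridge may depend on the width, which accommodates the usual $1/\sqrt p$ scaling of the neurons.

**Corollary 1 (Area under the variance curve).** *Use ridge $\lambda_p\ge0$ at width $p$, with $\lambda_p/p$ nonincreasing. Then*

$$(1-p/q)V_p\le L_p-L_q\quad(1\le p\le q),\qquad\qquad \sum_{p\ge1}\frac{V_p}{p+1}\le1 .$$

*The constant $1$ is optimal, even for ridgeless linear networks.*

The ridgeless case with $q=2p$ is the inequality of Eaton et al. (2026).

Let a continuous attainable variance curve have height $h=\sup v$ and area $\alpha=\int_0^\infty v(\gamma)\,d\gamma/\gamma$. Equation (2) gives $h\le1/4$. Corollary 1 shows that $b+v$ is nonincreasing with $v\le-\gamma(b+v)'$ almost everywhere, so $\alpha\le1$. Up to constants, these are the only restrictions on a bell.

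**Corollary 2 (All small bells occur).** *Every continuous unimodal $v\ge0$ with $4\alpha/\pi+12h\le1$ is the variance of an attainable pair whose bias is nonincreasing.*

## 4. How Far Can the Curves Depart from the Usual Pattern?

First consider a ridgeless linear network with centered Gaussian rows of any covariance. Changing the sign of one coordinate in an eigenbasis of the covariance preserves the law of the rows, so every $Q_p$ is diagonal in that basis. The diagonal entries $\tau_{i,p}\in[0,1]$ are nonincreasing in $p$, and

$$B_p=\sum_i\theta_i^2\tau_{i,p}^2,\qquad V_p=\sum_i\theta_i^2\tau_{i,p}(1-\tau_{i,p}). \tag{5}$$

The bias is monotone, and the variance has total variation at most $1/2$. Both properties can fail when the $Q_p$ do not commute. In this section $\lambda\ge0$ is fixed. The proofs are in Appendix B.

### 4.1 Increase of the Bias

**Theorem 3.** *In every model, for $p<q$ and $t=L_p-L_q$,*

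$$B_q-B_p\ \le\ \tfrac12\sqrt{t(1-t)}-t\ \le\ \frac{\sqrt5-2}{4}.$$

*Ridgeless linear networks approach equality in the first bound for every limiting value $t\in(0,1/2]$. Hence the supremum of $B_q-B_p$ over all models and widths is $(\sqrt5-2)/4\approx0.059$.*

The bias is the risk of an infinite ensemble. Widening every member can thus improve the members and harm the ensemble. This cannot happen once the objective of a member improves by $1/5$ or more.

### 4.2 The Number of Peaks

A sequence $(X_p)$ has *$k$ peaks of prominence $\delta$* if there are widths $p_0<\cdots<p_{2k}$ such that

$$X_{p_{2i-1}}\ge\max\{X_{p_{2i-2}},X_{p_{2i}}\}+\delta\qquad(1\le i\le k).$$

**Theorem 4.** *Let $X$ be either $B$ or $V$. In every model, for all $m\ge1$ and widths $p_0<\cdots<p_m$,*

$$\sum_{j=1}^m|X_{p_j}-X_{p_{j-1}}|\le\frac1\pi\log m+2. \tag{6}$$

*For every $m$, some ridgeless linear network attains this bound up to an absolute additive constant. The largest number of peaks of prominence $\delta$ that $X$ can have is*

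$$(1+o(1))\,\frac{\log(1/\delta)}{2\pi\delta}\qquad(\delta\to0).$$

By (5), Gaussian rows allow no peaks of the ridgeless bias and at most $1/(4\delta)$ peaks of the variance. The extra logarithm requires kernels that do not commute.

## 5. Conclusion and Discussion

In the large-sample regime, the attainable bias and variance curves are exactly the limits of those generated by increasing kernel paths. Independence of the neurons bounds the area under the variance curve. It does not force the bias to decrease or the variance to have a single peak. Those features, where they are observed, reflect further properties of the neurons and the data.

The area bound depends on the squared loss. Yang et al. also study a cross-entropy variance. For deterministic binary labels it equals $\mathbb E\ell(z)-\ell(\mathbb Ez)$, averaged over inputs, where $z$ is the margin and $\ell(z)=\log(1+e^{-z})$. Let each neuron equal the $\pm1$ label function with probability $\varepsilon$ and vanish otherwise, and fit a logistic readout with ridge $\lambda$. As $\lambda\downarrow0$, the margin diverges whenever a nonzero neuron is present and is zero otherwise. The variance at width $p\ge1$ then tends to $(1-\varepsilon)^p\log2$, so the area is unbounded as $\varepsilon\downarrow0$.

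Our extremal rows are far from Gaussian. We do not know which curves remain attainable if the neurons are ReLU units with Gaussian weights and only the data may vary. Nor does the theory cover jointly trained hidden layers or the interpolation peak at finite sample size.

## References

- Adlam, B. and Pennington, J. Understanding double descent requires a fine-grained bias-variance decomposition. *NeurIPS*, 2020.
- Artstein, S., Ball, K., Barthe, F., and Naor, A. Solution of Shannon's problem on the monotonicity of entropy. *J. Amer. Math. Soc.*, 2004.
- Birnbaum, Z. W., Esary, J. D., and Marshall, A. W. A stochastic characterization of wear-out for components and systems. *Ann. Math. Statist.*, 1966.
- Chen, L., Min, Y., Belkin, M., and Karbasi, A. Multiple descent: Design your own generalization curve. *NeurIPS*, 2021.
- d'Ascoli, S., Refinetti, M., Biroli, G., and Krzakala, F. Double trouble in double descent: Bias and variance(s) in the lazy regime. *ICML*, 2020.
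- Dereziński, M. and Rebrova, E. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. arXiv:2208.09585, 2022.
- Eaton, E., Goel, S., Hussing, M., Kearns, M., Roth, A., Sengupta, S., and Sorrell, J. Model agreement via anchoring. arXiv:2602.23360, 2026.
- Geman, S., Bienenstock, E., and Doursat, R. Neural networks and the bias/variance dilemma. *Neural Computation*, 1992.
- Hoeffding, W. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.
- Jacot, A., Şimşek, B., Spadaro, F., Hongler, C., and Gabriel, F. Implicit regularization of random feature models. *ICML*, 2020.
- Kwapień, S. and Pełczyński, A. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 1970.
- LeJeune, D., Javadi, H., and Baraniuk, R. G. The implicit regularization of ordinary least squares ensembles. *AISTATS*, 2020.
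- Lin, L. and Dobriban, E. What causes the test error? Going beyond bias-variance via ANOVA. *JMLR*, 2021.
- Madiman, M. and Barron, A. Generalized entropy power inequalities and monotonicity properties of information. *IEEE Trans. Inform. Theory*, 2007.
- Mathias, R. The Hadamard operator norm of a circulant and applications. *SIAM J. Matrix Anal. Appl.*, 1993.
- Neal, B., Mittal, S., Baratin, A., Tantia, V., Scicluna, M., Lacoste-Julien, S., and Mitliagkas, I. A modern take on the bias-variance tradeoff in neural networks. arXiv:1810.08591, 2018.
- Yang, Z., Yu, Y., You, C., Steinhardt, J., and Ma, Y. Rethinking bias-variance trade-off for generalization of neural networks. *ICML*, 2020.

## Appendix A. Proofs of the Results in §3

We use the following inequality of Hoeffding (1948). Take a square-integrable symmetric function of $p$ arguments and average it over all $p$-subsets of $q$ i.i.d. variables. The variance of the average is at most $p/q$ times the variance of one term. Summing over an orthonormal basis extends this to $H$-valued functions.

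**Proposition 1 (Averaging subnetworks).** *Let $1\le p\le q$, $\rho=p/q$ and $g\in H$. Let $u=(I-S_p)g$ be the width-$p$ fit of $g$ with ridge $\lambda$, and let $\beta$ be its coefficient vector of least norm. For $\lambda'\ge0$, the expected minimum of (1) at width $q$, with target $f$ and ridge $\lambda'$, is at most*

$$\|f-\mathbb Eu\|^2+\rho\,\mathbb E\|u-\mathbb Eu\|^2+\rho\,\mathbb E\big[\lambda'\|\beta\|^2\big].$$

*Proof.* For each $p$-subset $J\subset\{1,\ldots,q\}$, fit $g$ with the neurons in $J$. Call the fit $u_J$, and pad its coefficients with zeros to obtain $\beta_J\in\mathbb R^q$. Let $\bar u$ and $\bar\beta$ be the averages over $J$, so that $\bar u=\sum_i\bar\beta_i\phi_i$. Hoeffding's inequality gives

$$\mathbb E\|f-\bar u\|^2\le\|f-\mathbb Eu\|^2+\rho\,\mathbb E\|u-\mathbb Eu\|^2 .$$

Each index belongs to a fraction $\rho$ of the subsets. By Cauchy–Schwarz in each coordinate, $\|\bar\beta\|^2\le\rho\operatorname{avg}_J\|\beta_J\|^2$. Now use $\bar\beta$ as a candidate in (1). ∎

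**Proof of Theorem 1.** Put $A=I-Q_p$ and $C=\rho I+(1-\rho)A$. The normal equations give $\|u\|^2+\lambda\|\beta\|^2=\langle g,u\rangle$. Proposition 1 with $\lambda'=\lambda$ therefore yields

$$\langle f,Q_qf\rangle\le\|f-Ag\|^2+\rho\langle g,(A-A^2)g\rangle=\|f\|^2-2\langle f,Ag\rangle+\langle g,ACg\rangle .$$

Choose $g=C^{-1}f$. Since $C-A=\rho Q_p$, the right side becomes $\langle f,\rho Q_pC^{-1}f\rangle$. The operators do not depend on $f$, and $C=I-(1-\rho)Q_p$. This proves (3).

If $\lambda>0$, then $S_p\succeq\lambda(\lambda+\sum_{i\le p}\|\phi_i\|^2)^{-1}I$, so $Q_p$ is invertible. In the invertible case put $K_p=(Q_p^{-1}-I)/p\succeq0$. Inverting (3) gives $Q_q^{-1}\succeq I+qK_p$, that is, $K_q\succeq K_p$. ∎

The next proposition supplies the converse.

**Proposition 2 (Realizing a step path).** *Let $K(\gamma)=\sum_r a_ra_r^\top\mathbf 1\{\gamma>t_r\}$ be a finite sum, with $a_r\in\mathbb R^D$ and $t_r>0$. Let $\theta\in\mathbb R^D$ be a unit vector. There are ridgeless linear networks on $\mathbb R^d\supset\mathbb R^D$, with target $\theta$, such that for every $\gamma\notin\{t_r\}$,*

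$$\big\|Q_{\lfloor\gamma d\rfloor}\theta-(I+\gamma K(\gamma))^{-1}\theta\big\|\to0 .$$

*Proof.* **The rows.** Let $N=\lfloor d^{1/3}\rfloor$. For large $d$, choose mutually orthogonal subspaces $\mathbb R^D$, $G_r$ (one for each $r$) and $Z$ of $\mathbb R^d$, with $\dim G_r=\lceil t_rN\rceil$ and $\dim Z=\lfloor d/2\rfloor$. Fix unit vectors $g_r\in G_r$ and an orthonormal basis $(e_i)$ of $Z$. For each $r$, a row takes each of the following two forms with probability $N/d$:

- a *key* of type $r$, which is a standard Gaussian vector in $G_r$;
- a *carrier* of type $r$, which is $a_r+Ng_r+\sqrt N\,\zeta$, with $\zeta$ uniform on $\{\pm e_i\}$.

With the remaining probability, the row is zero.

Fix $\gamma\notin\{t_r\}$ and let $p=\lfloor\gamma d\rfloor$. Let $k_r$ and $n_r$ count the keys and carriers of type $r$. These are binomial, and $k_r/N$ and $n_r/N$ tend to $\gamma$ in probability. The expected number of pairs of carriers using the same $e_i$ is $O(N^2/d)=o(1)$. So with probability tending to one, every $n_r\ge1$ and the vectors $\zeta$ of all carriers are orthonormal. We work on this event until the last step.

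**Unlocking.** Let $h_r$ be the component of $Ng_r$ orthogonal to the keys of type $r$. If $\gamma>t_r$, these keys span $G_r$ with probability tending to one, and then $h_r=0$.

If $\gamma<t_r$, then with probability tending to one they span a uniformly random proper subspace of dimension $k_r$. Given $k_r$, the ratio $\|h_r\|^2/N^2$ has a beta law with mean $1-k_r/\dim G_r$ and variance $O(1/N)$. Hence $\|h_r\|\to\infty$ in probability.

Define

$$y_r=h_r+\frac{\sqrt N}{n_r}\sum_{\text{carriers }i\text{ of type }r}\zeta_i,\qquad \nu_r=\|y_r\|^2=\|h_r\|^2+\frac N{n_r}.$$

The $y_r$ are orthogonal to each other and to $\mathbb R^D$. By the above, $1/\nu_r\to\gamma\mathbf 1\{\gamma>t_r\}$ in probability.

**The residual.** The span of the rows is the orthogonal sum of three spaces: the span of the keys, the span of the differences $\zeta_i-\zeta_j$ within each type, and the span of the vectors $a_r+y_r$. The first two are orthogonal to $\theta$. Hence, for some coefficients $c_r$,

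$$S_p\theta=u-\sum_rc_ry_r,\qquad u=\theta-\sum_rc_ra_r .$$

Orthogonality to $a_r+y_r$ gives $c_r=\langle a_r,u\rangle/\nu_r$. Thus

$$u=\Big(I+\sum_r a_ra_r^\top/\nu_r\Big)^{-1}\theta\ \longrightarrow\ (I+\gamma K(\gamma))^{-1}\theta$$

in probability. The component of $S_p\theta$ in $G_r$ has norm at most $\|a_r\|\|h_r\|/\nu_r$. This tends to zero in probability both when $\gamma>t_r$ and when $\gamma<t_r$.

**The expectation.** Since $\|S_p\theta\|\le1$ always, the components in $\mathbb R^D$ and in the $G_r$ also converge in mean. The component in $Z$ has expectation zero, because negating $Z$ fixes $\theta$ and preserves the law of the rows. There are no other components. ∎

We will use the estimate

$$\|(I+cA)^{-1}-(I+A)^{-1}\|\le\tfrac14|\log c|\qquad(A\succeq0,\ c>0). \tag{7}$$

It holds because the derivative of $s\mapsto(1+e^sx)^{-1}$ is at most $1/4$ in absolute value for every $x\ge0$.

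**Proof of Theorem 2.** Fix $\Gamma=\{\gamma_1<\cdots<\gamma_k\}$.

*Sufficiency.* Given a kernel path, decompose $K(\gamma_1)$ and each increment $K(\gamma_{j+1})-K(\gamma_j)$ into positive rank-one matrices. This produces a step path that agrees with $K$ on $\Gamma$ and has its thresholds outside $\Gamma$. Proposition 2 and (2) realize the pair (4) on $\Gamma$ by linear networks. A diagonal argument then realizes every limit of such pairs.

*Necessity.* Consider the $d$-th ridgeless model, and put $p_j=\lfloor\gamma_jd\rfloor$. By (2), its bias and variance at width $p_j$ are Lipschitz functions of the vector $Q_{p_j}f$ in the unit ball.

Introduce a ridge $\lambda>0$. As $\lambda\downarrow0$, the residuals converge to the ridgeless residuals, and so do their expectations by bounded convergence. By Theorem 1, the vectors $Q_{p_j}f$ are therefore approximated arbitrarily well by $(I+p_jK_{p_j})^{-1}f$, for bounded operators $0\preceq K_{p_1}\preceq\cdots\preceq K_{p_k}$.

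Take finite-rank orthogonal projections $P$ increasing strongly to $I$, with $Pf=f$. The compressions $PK_{p_j}P$ remain ordered. They converge strongly to $K_{p_j}$, so their resolvents converge strongly as well. Set $\theta=f$ and $K(\gamma_j)=d\,PK_{p_j}P$ on the range of $P$, and extend $K$ to a nondecreasing step function. By (7), replacing $p_j$ with $\gamma_jd$ costs $o(1)$ as $d\to\infty$. The curves of the $d$-th model are thus within $o(1)$, on $\Gamma$, of a pair of the form (4). ∎

**Proof of Corollary 1.** Apply Proposition 1 with $g=f$, $\lambda=\lambda_p$ and $\lambda'=\lambda_q$. Since $\rho\lambda_q\le\lambda_p$,

$$L_q\le B_p+\rho V_p+\mathbb E\big[\lambda_p\|\beta\|^2\big]=L_p-(1-\rho)V_p .$$

Take $q=p+1$ and sum over $p$, using $0\le L_p\le1$.

For optimality, apply Proposition 2 with $D=1$ and $K(\gamma)=\mathbf 1\{\gamma>t\}$. Then $V_{\lfloor\gamma d\rfloor}\to\gamma/(1+\gamma)^2$ for all $\gamma>t$. By Fatou's lemma,

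$$\liminf_{d\to\infty}\sum_p\frac{V_p}{p+1}=\liminf_{d\to\infty}\int_0^\infty \frac{d\cdot V_{\lfloor\gamma d\rfloor}}{\lfloor\gamma d\rfloor+1}\,\mathrm d\gamma\ \ge\ \int_t^\infty\frac{\mathrm d\gamma}{(1+\gamma)^2}=\frac1{1+t}.$$

Now let $t\downarrow0$. ∎

**Proof of Corollary 2.** Work in the variable $s=\log\gamma$. Call $\tau:\mathbb R\to[0,1]$ *admissible* if $e^{-s}(1/\tau(s)-1)\in[0,\infty]$ is nondecreasing. Take finitely many admissible $\tau_j$ and weights $c_j\ge0$ with $\sum_jc_j\le1$. Theorem 2, applied to truncated diagonal paths, shows that $\sum_jc_j\tau_j(1-\tau_j)$ is an attainable variance with nonincreasing bias. Any unused weight is assigned to $\tau\equiv1$.

Fix a compact interval $E$. For each integer $j$, put

$$\tau_j(s)=\tfrac12\Big(1-\sin\frac{s-j\pi}2\Big)\qquad\text{for }|s-j\pi|<\pi,$$

extended by $1$ to the left and by $0$ to the right. In the displayed range, the derivative of $\log(1/\tau_j-1)$ is $1/\cos((s-j\pi)/2)\ge1$, so $\tau_j$ is admissible. It stays admissible if we reset it to $1$ left of $E$ and to $0$ right of $E$.

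After this reset, $\cos^2+\sin^2=1$ gives $\sum_j4\tau_j(1-\tau_j)=\mathbf 1_E$, with at most $|E|/\pi+3$ nonzero terms. So $\mathbf 1_E$ uses total weight at most $4|E|/\pi+12$.

The positive superlevel sets of $v$ are compact intervals or empty. Hence $v_\varepsilon=\varepsilon\sum_{k\ge1}\mathbf 1\{v\ge k\varepsilon\}$ uses weight at most $4\alpha/\pi+12h\le1$. As $\varepsilon\downarrow0$, $v_\varepsilon\to v$ uniformly. The corresponding monotone biases have a pointwise convergent subsequence by Helly's theorem. The limiting pair is attainable by Theorem 2. ∎

## Appendix B. Proofs of the Results in §4

The first two propositions reduce both theorems to questions about a single positive contraction $M$. The first is a form of Naimark's dilation.

**Proposition 3 (Dilation).** *Let $\Delta_1,\ldots,\Delta_n\succeq0$ be operators on a real Hilbert space, with $\sum_j\Delta_j\preceq I$. Let $f$ be a unit vector and $\Pi$ an orthogonal projection. In another Hilbert space there are pairwise orthogonal vectors $x_j$ and an operator $0\preceq M\preceq I$ such that*

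$$\|x_j\|^2=\langle f,\Delta_jf\rangle,\qquad\langle\Pi\Delta_if,\Pi\Delta_kf\rangle=\langle x_i,Mx_k\rangle .$$

*Proof.* On the direct sum of $n$ copies of the space, define $A(y_1,\ldots,y_n)=\sum_j\Delta_j^{1/2}y_j$. Then $AA^*=\sum_j\Delta_j\preceq I$. Let $x_j$ have $\Delta_j^{1/2}f$ in position $j$ and zeros elsewhere, so that $Ax_j=\Delta_jf$. Take $M=A^*\Pi A$. ∎

For $i\ne k$, orthogonality lets us replace $M$ in $\langle x_i,Mx_k\rangle$ by $M'=M-I/2$, which has norm at most $1/2$.

**Proposition 4 (Realizing a contraction).** *Let $x\in\mathbb R^m$ be a unit vector, and let $0\preceq M\preceq I$ satisfy $Mx=x$. For $0\le j\le m$, let $F_j$ project onto the coordinates larger than $j$, and put*

$$b_j=\langle F_jx,MF_jx\rangle,\qquad v_j=\|F_jx\|^2-b_j .$$

*There are ridgeless linear networks and widths $p_0<\cdots<p_m$ for which all the pairs $(B_{p_j},V_{p_j})$ are arbitrarily close to $(b_j,v_j)$.*

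*Proof.* The positive contractions $T_j=M^{1/2}F_jM^{1/2}$ are nonincreasing in $j$. Since $M^{1/2}x=x$, they satisfy $\|T_jx\|^2=b_j$ and $\langle x,T_jx\rangle=\|F_jx\|^2$. For $0<\eta<1$, put

$$\gamma_j=1+j\eta,\qquad K(\gamma_j)=\big(\eta I+(1-\eta)T_j\big)^{-1}-I .$$

These matrices are positive semidefinite and nondecreasing in $j$. By (7), $(I+\gamma_jK(\gamma_j))^{-1}\to T_j$ as $\eta\downarrow0$. Apply Theorem 2 with $\theta=x$. ∎

**Proof of Theorem 3.** Apply Proposition 3 with $\Pi=I$ and

$$\Delta_1=I-Q_p,\qquad\Delta_2=Q_p-Q_q,\qquad\Delta_3=Q_q .$$

Then $\|x_2\|^2=t$ and $\|x_1-x_3\|^2=1-t$. Since $Q_p+Q_q=I-\Delta_1+\Delta_3$,

$$B_q-B_p=-\langle\Delta_2f,(Q_p+Q_q)f\rangle=-t+\langle x_2,M'(x_1-x_3)\rangle\le-t+\tfrac12\sqrt{t(1-t)} .$$

With $t=(1-\cos\omega)/2$ and $\omega\in[0,\pi]$, the last expression is $\frac14\sin\omega+\frac12\cos\omega-\frac12$. Its maximum is $(\sqrt5-2)/4$, reached at some $t<1/2$.

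For sharpness, fix $0<t\le1/2$ and put $\alpha_\pm=\frac12\big(1-t\pm\sqrt{t(1-t)}\big)\ge0$. Define unit vectors in $\mathbb R^3$ by

$$x=(\sqrt{\alpha_+},\sqrt t,\sqrt{\alpha_-}),\qquad y=\frac{(\sqrt{\alpha_+},0,-\sqrt{\alpha_-})}{\sqrt{1-t}},\qquad z=\frac{e_2-y}{\sqrt2}.$$

Then $z\perp x$, so $M=I-zz^\top$ satisfies the hypotheses of Proposition 4. From $j=1$ to $j=2$, the risk $\|F_jx\|^2$ drops by $t$. Since $(F_1+F_2)x=x-\sqrt{1-t}\,y$,

$$b_2-b_1=-t+\sqrt{t(1-t)}\,\langle e_2,My\rangle=-t+\tfrac12\sqrt{t(1-t)} .\qquad∎$$

Both directions of Theorem 4 rely on one classical trigonometric identity.

**Proposition 5 (Fourier expansion of the sign).** *Let $\omega_r=(2r-1)\pi/n$ for $1\le r\le n$. For integers $|l|<n$,*

$$\operatorname{sgn}l=\frac1n\sum_{r=1}^n\cot(\omega_r/2)\sin(l\omega_r).$$

*For $l=n$ the right side is zero. Moreover, for $n\ge2$,*

$$\frac1n\sum_{r=1}^n|\cot(\omega_r/2)|\le\frac2\pi\log(n-1)+\frac4\pi .$$

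*Proof.* For $l\ge1$,

$$\cot(\omega/2)\sin(l\omega)=1+2\sum_{j=1}^{l-1}\cos(j\omega)+\cos(l\omega),$$

and $\sum_r\cos(j\omega_r)=0$ for $0<j<n$. This proves the identity for $0<l<n$, and oddness gives it for $-n<l\le0$. For $l=n$, every sine vanishes.

Finally, use the symmetry $r\mapsto n+1-r$ and the bound $\cot y\le1/y$ on $(0,\pi/2]$. The last sum is at most

$$\frac4\pi\sum_{l<n,\ l\text{ odd}}\frac1l\le\frac4\pi\Big(1+\frac12\log(n-1)\Big).\qquad∎$$

**Proof of Theorem 4.**

*Upper bounds.* Work in the Hilbert space of square-integrable $H$-valued random variables, and regard $f$ as a constant. Let $\Pi$ be expectation if $X=B$ and centering if $X=V$. In both cases $X_p=\|\Pi S_pf\|^2$.

Apply Proposition 3 to $\Delta_j=S_{p_{j-1}}-S_{p_j}$ for $j\le m$ and $\Delta_{m+1}=S_{p_m}$. This gives

$$X_{p_j}=\sum_{i,k>j}\langle x_i,Mx_k\rangle,\qquad\sum_i\|x_i\|^2\le1 .$$

Let $\epsilon_j$ be the sign of $X_{p_{j-1}}-X_{p_j}$, and put $\epsilon_{m+1}=0$. The left side of (6) equals

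$$\sum_{i,k}\epsilon_i\langle x_i,Mx_k\rangle+\sum_{i,k}\epsilon_i\operatorname{sgn}(k-i)\langle x_i,M'x_k\rangle . \tag{8}$$

The first sum is $\langle\sum_i\epsilon_ix_i,\,M\sum_kx_k\rangle\le1$. For the second, note that for every $\omega$,

$$\sum_{i,k}\epsilon_i\sin((k-i)\omega)\langle x_i,M'x_k\rangle=\langle c',M's\rangle-\langle s',M'c\rangle ,$$

where $c=\sum_k\cos(k\omega)x_k$ and $s=\sum_k\sin(k\omega)x_k$, and $c',s'$ are the same sums with the factors $\epsilon_k$ inserted. Orthogonality gives $\|c\|^2+\|s\|^2\le1$ and $\|c'\|^2+\|s'\|^2\le1$. The expression is therefore at most $1/2$ in absolute value.

By Proposition 5 with $n=m+1$, the second sum in (8) is at most $\frac1\pi\log m+\frac2\pi$. This proves (6).

If there are $k$ peaks of prominence $\delta$, then (6) gives $2k\delta\le\frac1\pi\log(2k)+2$. Solving for $k$ yields $k\le(1+o(1))\log(1/\delta)/(2\pi\delta)$.

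*Lower bounds.* It suffices to treat even $m$. Define the antisymmetric circulant $m\times m$ matrix

$$C_{jk}=\begin{cases}\dfrac2m\cot\dfrac{\pi(k-j)}m,&k-j\text{ odd},\\[4pt]0,&k-j\text{ even}.\end{cases}$$

Its eigenvalue at frequency $l\in(-m/2,m/2]$ is $\sqrt{-1}$ times the sine sum in Proposition 5 with $n=m/2$. Hence $\|C\|\le1$, and $Cx=0$ for $x=m^{-1/2}(1,\ldots,1)$.

Put $U_{jk}=(-1)^jC_{jk}$. Nonzero entries have $j$ and $k$ of opposite parity, so $U$ is symmetric. Also $\|U\|\le1$ and $Ux=0$. Thus

$$M=\tfrac12(I+U+xx^\top)$$

satisfies the hypotheses of Proposition 4. In the notation of that proposition,

$$m(b_{j-1}-b_j)=M_{jj}+2\sum_{k>j}M_{jk}=(-1)^j\,\frac2m\sum_{\substack{1\le l\le m-j\\ l\text{ odd}}}\cot\frac{\pi l}m+O(1),$$

uniformly in $j$ and $m$.

The terms $l$ and $m-l$ cancel, so the upper limit may be replaced by $\mu_j=\min(j-1,m-j)$. Since $\cot y-1/y$ is bounded on $(0,\pi/2]$,

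$$m(b_{j-1}-b_j)=\frac{(-1)^j}\pi\log(1+\mu_j)+O(1). \tag{9}$$

Because $v_j=1-j/m-b_j$, the same formula holds for $v$ with the opposite sign. The average of $\log(1+\mu_j)$ over $j$ is $\log m-O(1)$. Both sequences therefore have total variation at least $\frac1\pi\log m-O(1)$, and Proposition 4 shows that (6) is sharp up to an additive constant.

Finally, the indices with $\mu_j\ge m/\log m$ form a run of length $(1-o(1))m$. By (9), along this run the increments of each sequence alternate in sign and have size at least $(1-o(1))\log m/(\pi m)$. Fix $\eta\in(0,1)$ and choose an even

$$m\sim(1-\eta)\frac{\log(1/\delta)}{\pi\delta}.$$

For small $\delta$, all these increments strictly exceed $\delta$ in size. Proposition 4 then gives a linear network whose bias and variance each have at least $(1-o(1))m/2$ peaks of prominence $\delta$. Letting $\eta\downarrow0$ completes the proof. ∎
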